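\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Approximating the Optimal Transport Plan via Entropy Transport: A Sharp Exponent for Bounded Log-Sobolev Densities on Compact Sets in $\R^d$, $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Exponent for Entropy Transport}
\institute{}
\maketitle

\begin{abstract}
Liu, Sun and Zha approximate the quadratic optimal transport plan by replacing its marginal constraints with Kullback--Leibler penalties of weight $\Lambda$. For log-Sobolev marginals they prove convergence as $\Lambda\to\infty$, and they leave the size of the error open. In this paper, we find the exponent of this error for compactly supported marginals with bounded densities in dimension $d\ge3$. It is $5/14$ in the distance $W_2$ and $5/7$ in $W_1$. We construct one such pair of log-Sobolev marginals whose $W_2$ error is at least $c\Lambda^{-5/14}(\log\Lambda)^{-5/2}$ along a sequence $\Lambda\to\infty$. We also prove the upper bound $C\Lambda^{-5/14}$ in every dimension, for compactly supported marginals of which one has a bounded density and satisfies a Poincar\'e inequality. Without a bound on the densities, no rate holds uniformly over log-Sobolev marginals when $d\ge3$.
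\end{abstract}

\section{Introduction}

The problem of Monge and Kantorovich asks for the cheapest coupling of two probability measures. For absolutely continuous $\mu,\nu$ on $\R^d$ with finite second moments, there is exactly one coupling $\gamma_{OT}$ that solves
\begin{equation}\label{eq:OT}
\min\Big\{\int|x-y|^2\,d\gamma\ \Big|\ \gamma\in\mathcal P(\R^d\times\R^d),\ \gamma^1=\mu,\ \gamma^2=\nu\Big\}.
\end{equation}
Here $\gamma^1,\gamma^2$ denote the marginals of $\gamma$. The particle-evolving method of Liu, Sun and Zha \cite{LSZ} targets instead the solution $\gamma_\Lambda$ of the \textbf{constrained Entropy Transport problem}
\begin{equation}\label{eq:cET}
\min_{\gamma\in\mathcal P(\R^d\times\R^d)}\mathcal E_\Lambda(\gamma),\qquad
\mathcal E_\Lambda(\gamma)=\int|x-y|^2\,d\gamma+\Lambda\KL(\gamma^1\|\mu)+\Lambda\KL(\gamma^2\|\nu).
\end{equation}
Up to normalization, $\gamma_\Lambda$ is the unbalanced optimal transport plan of \cite{CPSV,LMS}. Theorem 8 of \cite{LSZ} states that $\gamma_\Lambda\to\gamma_{OT}$ when $\mu$ and $\nu$ satisfy logarithmic Sobolev inequalities. A quantitative comparison of the two plans is posed there as an open problem. Their distance is the error that remains even if \eqref{eq:cET} is solved exactly.

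Several later works bear on this question. Conger, Hoffmann, Baptista and Mazumdar \cite{CHBM} let $\Lambda$ evolve in time and study the qualitative convergence of $\gamma_\Lambda$. The error in the optimal value is bounded for discrete measures in \cite{NNZN}, and Gaussian marginals admit closed forms \cite{YZ}. For general marginals, the available tool is the stability theory of optimal transport. Delalande and M\'erigot \cite{DM} and Letrouit and M\'erigot \cite{LM} treat densities bounded above and below on convex and John domains. Letrouit and Manole \cite{LMan} study the link between stability of potentials and Poincar\'e inequalities. For a compactly supported density that is only bounded above, Brenier maps are $\frac14$-H\"older from $W_1$ to $L^2$ (see \cite{Mer,WW}, and \cite{Ford} for plans), and Letrouit's example \cite{Let} shows that $\frac14$ is sharp. For bounded densities, these arguments lead to $W_2(\gamma_\Lambda,\gamma_{OT})\lesssim\Lambda^{-1/4}$. The example of \cite{Let} does not give a lower bound here: its supports are disconnected and its perturbation is chosen freely, whereas \eqref{eq:cET} chooses its own perturbation.

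Our main contribution is an example that limits how far the convergence theorem of \cite{LSZ} can be improved, together with a matching upper bound. For compactly supported log-Sobolev marginals with bounded densities in dimension $d\ge3$, the best exponent in $W_2$ is $5/14$. The example is a single pair of marginals, independent of $\Lambda$. The upper bound rests on a variance inequality for convex potentials, with exponent $3/5$, which we have not found in the literature.

Section \ref{sec:rate} states the results. Section \ref{sec:constr} describes the example and the properties that make it work. All proofs are in the appendices.

\section{Constrained Entropy Transport and its Rate of Convergence}\label{sec:rate}

\subsection{Assumptions on the marginals}
Throughout, $\mu$ and $\nu$ are absolutely continuous and compactly supported. Then $\gamma_\Lambda$ exists and is unique \cite[Corollary 1]{LSZ}. We write $B_R$ for the closed ball of radius $R$ about the origin, and we identify measures with their densities. A probability measure $\mu$ satisfies the Poincar\'e inequality, respectively the logarithmic Sobolev inequality, with constant $K>0$ if all smooth $\phi$ obey
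\[
\Var_\mu(\phi)\le\frac1K\int|\nabla\phi|^2d\mu,\qquad\text{respectively}\qquad
\Ent_\mu(\phi^2)\le\frac2K\int|\nabla\phi|^2d\mu .
\]
The second inequality is the assumption of \cite{LSZ}, and it implies the first.

\subsection{The sharp exponent}
The following theorem is our lower bound.

\begin{theorem}[Slow convergence]\label{thm:lower}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] There are compactly supported $\mu,\nu$ on $\R^d$ with bounded densities, both satisfying a logarithmic Sobolev inequality, and a sequence $\Lambda_k\to\infty$ with the following property. For every $p\ge1$ there is $c_p>0$ such that, for all large $k$,
\[
W_p^p(\gamma_{\Lambda_k},\gamma_{OT})\ge c_p\,\Lambda_k^{-5/7}(\log\Lambda_k)^{-3-p}.
\]
\item[(b)] Let $\omega(\Lambda)\to0$ as $\Lambda\to\infty$. There are compactly supported $\mu,\nu$ with bounded densities, both satisfying a Poincar\'e inequality, and $\Lambda_k\to\infty$, such that $W_p^p(\gamma_{\Lambda_k},\gamma_{OT})\ge\omega(\Lambda_k)\Lambda_k^{-5/7}$ for every $p\ge1$ and all large $k$.
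\end{enumerate}
\end{theorem}

The next theorem shows that no example in this class is slower.

\begin{theorem}[Rate of convergence]\label{thm:upper}
Let $d\ge1$ and let $\mu,\nu$ be supported in $B_R$. Suppose $\mu$ has density at most $M$ and satisfies the Poincar\'e inequality with constant $K$. Then for all $p\ge1$ and $\Lambda\ge1$,
\[
W_p^p(\gamma_\Lambda,\gamma_{OT})\le C(d,p,R,M,K)\,\Lambda^{-5/7}.
\]
In particular $W_2(\gamma_\Lambda,\gamma_{OT})\le C\Lambda^{-5/14}$.
\end{theorem}

The main step compares two convex $1$-Lipschitz functions $u_0,u_1$ on $\R^d$ through their localized Fenchel--Young gap
\begin{equation}\label{eq:G}
G(x)=\sup_{|h|\le2}\big\{h\cdot\nabla u_1(x)-u_0(x+h)+u_0(x)\big\}\in[0,4].
\end{equation}

\begin{theorem}[Variance inequality]\label{thm:var}
Let $\mu$ be as in Theorem \ref{thm:upper} with $R=1$. For all convex $1$-Lipschitz $u_0,u_1$,
\[
\Var_\mu(u_1-u_0)\le C(d,M,K)\Big(\int G\,d\mu\Big)^{3/5}.
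\]
\end{theorem}

\begin{remark}
Applying the Poincar\'e inequality directly to $u_1-u_0$ gives the exponent $1/2$, and with it the rate $\Lambda^{-1/3}$ in $W_2$. We gain by first adding a corrector to $u_1-u_0$. For $d\ge3$ the exponent $3/5$ is optimal: a larger one would improve the exponent in Theorem \ref{thm:upper} and contradict Theorem \ref{thm:lower}.
\end{remark}

Finally, the constant in Theorem \ref{thm:upper} has to depend on the density bound.

\begin{proposition}\label{prop:norate}
Let $d\ge3$. There are $R,K,c>0$ such that, for every large $\Lambda$, some absolutely continuous $\mu,\nu$ supported in $B_R$ both satisfy the logarithmic Sobolev inequality with constant $K$ and have $W_1(\gamma_\Lambda,\gamma_{OT})\ge c$.
\end{proposition}

We prove Theorems \ref{thm:upper} and \ref{thm:var} in Appendix \ref{app:upper}, Theorem \ref{thm:lower} in Appendix \ref{app:lower}, and Proposition \ref{prop:norate} in Appendix \ref{app:norate}.

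\section{Construction of Slowly Converging Marginals}\label{sec:constr}

We first describe the idea informally. The optimal plan contains two reservoirs, and the penalty sends a flux of order $1/\Lambda\approx n^{-7}$ between them. They are joined by a \emph{bridge} and by a spiral \emph{staircase}. The bridge gives each marginal a Poincar\'e inequality, but it carries almost no flux. The flux therefore climbs the $n^2$ steps of the staircase. At each step it changes the plan by a jump of order one, so a mass of order $n^2\cdot n^{-7}\approx\Lambda^{-5/7}$ is displaced.

Each turn of the staircase uses the classical square configuration in which optimal plans are not unique. Letrouit \cite{Let} used that configuration, repeated at all scales, to build unstable maps, and we borrow both ideas. That marginals with Poincar\'e inequalities can have a disconnected optimal plan is shown in \cite{GMW}.

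\subsection{Optimal plans from a generating function}
We use Minty's parametrization of optimal plans (see \cite{MPW}). Write $w=(a,b,z)\in\R^3$. Call $F\in C^{1,1}(\R^3)$ \emph{admissible} if almost everywhere
\[
|\zeta^{\top}D^2F\,\zeta|\le\zeta_1^2+\zeta_2^2+\tfrac12\zeta_3^2\qquad\text{for all }\zeta\in\R^3 .
\]
For such $F$ we set
\begin{gather*}
X(w)=w-\nabla F(w),\quad Y(w)=w+\nabla F(w),\quad \varphi=2|\nabla F|^2-4F,\quad \psi=2|\nabla F|^2+4F,\\
g(w,w')=|X(w)-Y(w')|^2-\varphi(w)-\psi(w').
\end{gather*}
The maps $X,Y$ are $2$-Lipschitz gradients of convex functions.

\begin{lemma}\label{lem:gap}
We have $\frac12(z-z')^2\le g(w,w')\le2|w-w'|^2$. Adding an affine function to $F$ does not change $g$.
\end{lemma}

\subsection{The building block and its properties}
Fix $\eta\in(0,1]$ and an odd integer $n$ larger than an absolute constant. Put
\[
N=n^2,\qquad r=n^{-1},\qquad\rho=n^{-2},\qquad s=n^{-4}.
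\]
Let $J$ be the even $C^{1,1}$ function with $J(0)=0$ whose second derivative is $1$ on $(0,1)$, $1-s$ on $(1,2)$, $0$ on $(2,4)$, $-1$ on $(4,6-s)$ and $0$ beyond. Let $\chi(z)=1$ for $|z|\le7$, let $\chi(z)=\cos^2\frac{|z|-7}{100}$ for $7\le|z|\le7+50\pi$, and let $\chi=0$ elsewhere. The generating function of the block is
\begin{equation}\label{eq:F}
F_n(w)=\chi(z)\big(J(b)-J(a)\big).
\end{equation}
It vanishes for $|z|\ge165$.

Number the quadrants of the $(a,b)$-plane by their signs: $Q_0=(+,+)$, $Q_1=(-,+)$, $Q_2=(-,-)$, $Q_3=(+,-)$. A point is \emph{even} or \emph{odd} according to its quadrant. Write $m=\min(|a|,|b|)$. The \emph{end cubes} are $\cK^\pm=\{|a|,|b|\le4,\ 170\le\pm z\le178\}$. Every other set below is understood to lie in $\{1<|a|,|b|\le4\}$. We define a density $P_n$ on the following pieces, and set it to zero elsewhere.
\begin{itemize}
\item \textbf{Reservoirs}, with density $1$:
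\begin{align*}
\cA&=\cK^-\cup\{\text{even},\ m\ge2+r,\ -171\le z\le5\}\cup\{\text{even},\ m\ge2,\ -1\le z\le0\},\\
\cB&=\cK^+\cup\{\text{odd},\ m\ge2+r,\ 1\le z\le171\}\cup\{\text{odd},\ m\ge2,\ 1\le z\le2\}.
\end{align*}
The last set in each line is called a \emph{dock}.
\item \textbf{Steps}, with density $s$: for $0\le j\le N$,
\[
S_j=\{(a,b)\in Q_{j\bmod4},\ |a|,|b|\le2,\ |z-j\rho|\le\tfrac34\rho,\ 0\le z\le1\}.
\]
\item \textbf{Spine}, with density $\eta s$: the points outside the steps that belong to
\[
\{\tfrac32\le|a|,|b|\le2,\ 0\le z\le1\}\cup\{\text{even},\ \tfrac32\le m<2,\ -1\le z\le0\}\cup\{\text{odd},\ \tfrac32\le m<2,\ 1\le z\le2\}.
\]
\item \textbf{Bridge cells} $C_j$, $0\le j\le N$. The cell $C_j$ lies in the two quadrants with the parity of $j$, at heights $|z-3-j\rho|\le\frac34\rho$. It consists of the points with $m\le2+r$ if $n$ divides $j$ (a \emph{long} cell), and with $m\le2+\rho$ otherwise. The density is $1$ on its \emph{body} $\{m\ge2\}$ and $\eta s\rho$ on its \emph{neck} $\{m<2\}$.
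\end{itemize}
Up to null sets, $P_n$ is constant on each cube of the grid of mesh $\rho/4$. Here and in Appendix \ref{app:lower}, $C$ denotes an absolute constant unless a dependence is displayed. The bodies have total mass at most $C\rho$, the steps $Cs$, the spine $C\eta s$ and the necks $C\eta s\rho$.

The first property is that the marginals behave well uniformly in $n$.

\begin{lemma}[Marginals]\label{lem:marg}
The function $F_n$ is admissible, and $P_n\le2\det DX$ almost everywhere. If $\phi$ is smooth and $h=\phi\circ X$ has mean zero on $\cK^-$, then
\[
\int h^2\,dP_n\le C_\eta\int|\nabla\phi|^2\circ X\,dP_n .
\]
The same statements hold for $Y$.
\end{lemma}

The second property is that a flux can cross the block cheaply. A \emph{flow} for a signed measure $\sigma$ is a finite nonnegative measure $q$ on pairs $(w,w')$ with $q^1-q^2=\sigma$. Its \emph{load} is $q^1$ and its \emph{cost} is $\int g\,dq$.

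\begin{lemma}[Cheap flows]\label{lem:flow}
Suppose $\sigma(\R^3)=0$ and $|\sigma|\le\epsilon P_n$. There is a flow for $\sigma$ with load at most $\frac34P_n$ and with cost at most
\begin{enumerate}
\item[(a)] $C(\epsilon^2n^4+\epsilon n^{-7/2})$, if $\epsilon\le n^{-7}$;
\item[(b)] $C_{n,\eta}\,\epsilon^{5/3}$, if $\epsilon$ is small enough in terms of $n$ and $\eta$.
\end{enumerate}
\end{lemma}

The third property is that every cheap crossing changes the plan. We define two functions on $\Sigma=\{P_n>0\}\cup\{|z|\ge170\}$. The sign $e$ equals $\sgn(ab)$ for $|z|\le5$ and $-\sgn z$ otherwise. The level $f\in[0,N]$ is given as follows.
\begin{itemize}
\item $f=0$ on $\cA\cup\{z\le-170\}$, and $f=N$ on $\cB\cup\{z\ge170\}$.
\item $f=n\operatorname{dist}(j,2n\mathbb Z)$ on $C_j$.
\item On the steps and the spine in a given quadrant, $f$ is the continuous function of $z$ that equals $0$ for $z\le0$, $N$ for $z\ge1$ and $j$ at the heights of each step $S_j$ of that quadrant, and is affine in between.
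\end{itemize}
On the space of plans we use the test function
\[
\Theta(x,y)=\sgn(x_1y_2)\ \text{ if }|x_3|\le6,\qquad\Theta(x,y)=-\sgn x_3\ \text{ otherwise}.
\]

\begin{lemma}[Flux changes the plan]\label{lem:test}
Let $F$ be admissible and equal to $F_n$ for $|z|\le7$. For $w\in\Sigma$, we have $\Theta=e(w)$ on the ball of radius $\frac12$ about $(X(w),Y(w))$. For $w,w'\in\Sigma$, the defect
\[
\Xi(w,w')=\Theta(X(w),Y(w'))-\tfrac12\big(e(w)+e(w')\big)-\big(f(w')-f(w)\big)
\]
satisfies
\[
|\Xi(w,w')|\le C\big(n^5g(w,w')+\mathsf r(w)+\mathsf r(w')\big).
\]
Here $\mathsf r$ equals $n$ on the necks, $1/n$ on the spine and $0$ elsewhere, so that $\int\mathsf r\,dP_n\le C\eta n^{-5}$.
\end{lemma}

\subsection{Stacking the blocks}\label{sec:tower}
Fix a small absolute constant $\kappa>0$ and let $\eta=\kappa^2$. Choose rapidly increasing odd integers $n_k$, and scales $\ell_k$ with $\ell_1=1/\log n_1$ and
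\begin{equation}\label{eq:scales}
1/\log n_k\le\ell_k\le\ell_{k-1}/n_{k-1}\qquad(k\ge2).
\end{equation}
Define heights by $z_1=0$ and $z_{k+1}-170\ell_{k+1}=z_k+178\ell_k$. With $w_{(k)}=(w-(0,0,z_k))/\ell_k$, set
\[
F(w)=-z+\sum_k\ell_k^2F_{n_k}(w_{(k)}),\qquad P_{(k)}(w)=P_{n_k}(w_{(k)}),\qquad P=\sum_kP_{(k)} .
\]
The end cubes of the rescaled blocks satisfy $\cK^-_{k+1}\subset\cK_k^+$. The terms of the series for $F$ live in disjoint horizontal slabs. Hence $F$ is admissible, and only the $k$-th term is nonzero on block $k$. With $Z=P(\R^3)$, our marginals are
\begin{equation}\label{eq:munu}
\mu=X_\#P/Z,\qquad\nu=Y_\#P/Z .
\end{equation}
Taking $\ell_k$ at the left end of \eqref{eq:scales} gives Theorem \ref{thm:lower}(a). The right end gives (b).

\section{Conclusion}
For compactly supported log-Sobolev marginals with bounded densities in dimension $d\ge3$, the constrained Entropy Transport plan approaches the optimal plan in $W_2$ with exponent $5/14$, and in general with no larger exponent. Under a Poincar\'e inequality the rate $\Lambda^{-5/14}$ cannot be improved by any prescribed factor tending to zero. We do not know whether the logarithmic Sobolev inequality gains a logarithmic factor. We also do not know the best exponent in the plane, since the staircase uses three dimensions.

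\appendix
\section{Appendix: The Upper Bound}\label{app:upper}

In this appendix, constants depend only on $d$, $M$ and $K$.

\subsection{Proof of Theorem \ref{thm:var}}
We may assume that $u_0,u_1$ are smooth. Indeed, under mollification they converge uniformly, and $G$ converges boundedly almost everywhere. It suffices to prove that
\begin{equation}\label{eq:vars}
\Var_\mu(u_1-u_0)\le C\Big(\frac1s\int G\,d\mu+s^{3/2}\Big)\qquad\text{for all }s\in(0,1],
\end{equation}
since $\int G\,d\mu\le4$ and we can optimize over $s$.

\paragraph{Step 1: regularization.}
Let $u_0^s(x)=\min_{x'}\{u_0(x')+|x-x'|^2/(2s)\}$ be the Moreau envelope. It is smooth and $1$-Lipschitz, with $0\le D^2u_0^s\le I/s$ and $|u_0^s-u_0|\le s/2$. Define
\[
W=\nabla u_0^s(x+s\nabla u_1),\quad V=\nabla u_1-W,\quad A=D^2u_0^s(x+s\nabla u_1),\quad H=D^2u_1 .
\]
Optimality in the envelope gives $W=\nabla u_0(x+sV)$. Hence $u_0(x)\ge u_0(x+sV)-sV\cdot W$. Taking $h=sV$ in \eqref{eq:G}, we get Carlier's inequality \cite{Car}
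\begin{equation}\label{eq:carlier}
s|V|^2\le G .
\end{equation}
The function $\phi_0=u_1+\frac s2|\nabla u_1|^2-u_0^s(x+s\nabla u_1)$ satisfies
\[
|\phi_0-(u_1-u_0)|\le2s,\qquad\nabla\phi_0=V+\xi,\qquad\xi:=sHV,\qquad|\xi|\le2s\,\Delta u_1 .
\]
We will show that $\xi$ is close in $L^2$ to the gradient of a small function.

\paragraph{Step 2: the curl of $\xi$.}
Since $\xi-W$ is a gradient and $DW=A(I+sH)$,
\[
\Omega:=D\xi-D\xi^\top=DW-DW^\top=s(AH-HA).
\]
Let $S=\tr A\,\tr H-\tr(AH)$. In an eigenbasis of $H$, with eigenvalues $\lambda_i\ge0$, we have $S=\sum_{i\ne j}A_{jj}\lambda_i\ge0$. Using $A_{ij}^2\le A_{ii}A_{jj}$ and $A_{ii}\le1/s$, we find
\begin{equation}\label{eq:curl}
|\Omega|^2=s^2\sum_{i\ne j}A_{ij}^2(\lambda_i-\lambda_j)^2\le2s^2\sum_{i\ne j}(A_{ii}\lambda_i)(A_{jj}\lambda_i)\le2s\,\Delta u_1\,S .
\end{equation}
Let $\mathsf M_t$ denote averaging over the ball of radius $t$ about each point. The divergence theorem gives $\mathsf M_t\Delta u_1\le d/t$, and in particular $\int_{B_3}\Delta u_1\le C$.

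We bound $S$ by the integration by parts used for Hessian measures \cite{TW}. The symmetric matrix $T=(\tr H)I-H$ has divergence-free rows, and both $T$ and $HT$ are positive semidefinite. Therefore $\tr(DW\,T)=S+s\tr(AHT)\ge S$. Take a smooth cutoff $\zeta\ge0$, equal to $1$ on $B_2$ and supported in $B_3$. Since $|W|\le1$,
\begin{equation}\label{eq:S}
\int_{B_2}S\le\int\zeta\tr(DW\,T)=-\int W\cdot T\nabla\zeta\le C\int_{B_3}\Delta u_1\le C .
\end{equation}
By \eqref{eq:curl} and Cauchy--Schwarz, $(\mathsf M_t|\Omega|)^2\le(2sd/t)\,\mathsf M_tS$. Also $(\mathsf M_t|\xi|)^2\le(4s^2d/t)\,\mathsf M_t\Delta u_1$. Integrating and using \eqref{eq:S}, we obtain for $t\le1$
\begin{equation}\label{eq:avg}
\big\|\mathsf M_t|\Omega|\big\|_{L^2(B_1)}\le C\sqrt{s/t},\qquad\big\|\mathsf M_t|\xi|\big\|_{L^2(B_1)}\le Cs/\sqrt t .
\end{equation}

\paragraph{Step 3: the corrector.}
For each $h\in\R^d$, differentiation under the integral gives the homotopy formula
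\[
\nabla_x\int_0^1\xi(x+th)\cdot h\,dt=\xi(x+h)-\xi(x)-\int_0^1\Omega(x+th)h\,dt .
\]
Let $r=\sqrt s$, and let $\phi_1(x)$ be the average of $\int_0^1\xi(x+th)\cdot h\,dt$ over $h\in B_r$. Then
\[
\nabla(\phi_0+\phi_1)=V+\mathsf M_r\xi-E,\qquad|E|\le\int_0^r\mathsf M_t|\Omega|\,dt,\qquad|\phi_1|\le\int_0^r\mathsf M_t|\xi|\,dt .
\]
By \eqref{eq:avg}, the squared $L^2(B_1)$ norms of $\mathsf M_r\xi$, $E$ and $\phi_1$ are at most $Cs^2/r$, $Csr$ and $Cs^2r$. Each is at most $Cs^{3/2}$, and the same holds in $L^2(\mu)$ because $\mu\le M$. The Poincar\'e inequality for $\phi_0+\phi_1$ and \eqref{eq:carlier} now give \eqref{eq:vars}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
By scaling we take $R=1$. Since the supports are bounded, it suffices to treat $p=1$ and large $\Lambda$. Let $\mu_\Lambda,\nu_\Lambda$ be the marginals of $\gamma_\Lambda$. We claim that
\begin{equation}\label{eq:ratio}
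e^{-4/\Lambda}\le\frac{d\mu_\Lambda}{d\mu},\ \frac{d\nu_\Lambda}{d\nu}\le e^{4/\Lambda}.
\end{equation}
Suppose that $d\mu_\Lambda/d\mu$ exceeds $t$ on one set of positive measure and is below $t'$ on another, with $t>e^{4/\Lambda}t'$. Move a small amount of mass from the first set to the second, keeping its $y$-coordinate. Per unit mass, $\mathcal E_\Lambda$ changes by at most $4+\Lambda\log(t'/t)+o(1)<0$, which is impossible. Since the density has mean one, its bounds in \eqref{eq:ratio} follow. The argument for $\nu$ is the same.

The plan $\gamma_\Lambda$ is optimal between its own marginals. Brenier's theorem gives convex $1$-Lipschitz functions $u_i,v_i$ such that
\[
\Gamma_i(x,y):=u_i(x)+v_i(y)-x\cdot y\ge0\quad\text{on }\R^d\times B_1\qquad(i=0,1).
\]
Here $\Gamma_0=0$ on $\gamma_{OT}=(\mathrm{id},\nabla u_0)_\#\mu$, and $\Gamma_1=0$ on $\gamma_\Lambda=(\mathrm{id},\nabla u_1)_\#\mu_\Lambda$. Put $u=u_1-u_0$ and $v=v_1-v_0$, normalized so that $\int u\,d\mu=0$. Then
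\[
D:=\int\Gamma_0\,d\gamma_\Lambda+\int\Gamma_1\,d\gamma_{OT}=\int u\,d(\mu-\mu_\Lambda)+\int v\,d(\nu-\nu_\Lambda).
\]
On $\gamma_{OT}$ we have $v(y)=\Gamma_1(x,y)-u(x)$, so $\|v\|_{L^1(\nu)}\le D+\|u\|_{L^1(\mu)}$. Also $G(x)\le\Gamma_0(x,\nabla u_1(x))$, so $\int G\,d\mu\le CD$ by \eqref{eq:ratio}. Now \eqref{eq:ratio} and Theorem \ref{thm:var} give $D\le C\Lambda^{-1}(D^{3/10}+D)$. Hence $D\le C\Lambda^{-10/7}$.

It remains to pass from the gap to the maps. This is the step behind the known $\frac14$-H\"older estimates \cite{Mer,Ford}. Let $\mathbf e_i$ be the coordinate vectors and $t\in(0,1]$. Taking $h=\pm t\mathbf e_i$ in \eqref{eq:G} and using convexity, we get almost everywhere
\[
|\partial_iu_1(x)-\partial_iu_0(x)|\le G(x)/t+\partial_iu_0(x+t\mathbf e_i)-\partial_iu_0(x-t\mathbf e_i).
\]
The last difference is nonnegative, and its integral along each line parallel to $\mathbf e_i$ is at most $4t$. With $t=\Lambda^{-5/7}$ we obtain $\|\nabla u_1-\nabla u_0\|_{L^1(\mu)}\le C(D/t+t)\le C\Lambda^{-5/7}$. Finally, \eqref{eq:ratio} gives
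\[
W_1(\gamma_\Lambda,\gamma_{OT})\le\|\nabla u_1-\nabla u_0\|_{L^1(\mu)}+C/\Lambda,
\]
which proves the theorem. \qed

\section{Appendix: The Lower Bound}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:gap} and estimates on the gap}
Expanding the square gives
\[
g(w,w')=|w-w'|^2-|\nabla F(w)-\nabla F(w')|^2+4\big(F(w)-F(w')\big)-2\big(\nabla F(w)+\nabla F(w')\big)\cdot(w-w').
\]
This expression is unchanged by affine terms. With $U=F+\frac12|w|^2$ it equals
\[
4\big[U(w)-U(w')-\nabla U(w')\cdot(w-w')\big]-|\nabla U(w)-\nabla U(w')|^2 .
\]
This is nonnegative when $U$ is convex with $2$-Lipschitz gradient \cite[Theorem 2.1.5]{Nes}, that is, when $\|D^2F\|\le1$. Applying this fact to $F(a,b,\sqrt2z)$ gives $g\ge\frac12(z-z')^2$. The upper bound follows from $g(w,w')+g(w',w)\le2|w-w'|^2$. \qed

\medskip
We also need the form of $g$ for $F_n$ in the slab $|z|\le7$. Put $J_\pm(t)=t\pm J'(t)$. In this slab $X=(J_+(a),J_-(b),z)$, $Y=(J_-(a),J_+(b),z)$, and
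\begin{equation}\label{eq:sep}
g(w,w')=g_1(a,a')+g_1(b',b)+(z-z')^2,\qquad g_1(t,t')=2\int_t^{t'}\big(J_+(\tau)-J_+(t)\big)J_-'(\tau)\,d\tau .
\end{equation}
The functions $J_\pm$ are odd and nondecreasing. Consequently
\begin{gather}
g_1(t,t')\le2|J_+(t)-J_+(t')|\,|J_-(t)-J_-(t')|,\label{eq:g1up}\\
g_1(t,t')=g_1(|t|,|t'|)+4J_+(|t|)J_-(|t'|)\,\mathbf 1_{tt'<0}.\label{eq:g1sign}
\end{gather}
On $[1,4]$ we have $J_+\ge2$ and $1\le J_+'\le2$. Moreover $J_-(t)=s(t-1)$ on $[1,2]$ and $J_-(t)=s+t-2$ on $[2,4]$. So for $t,t'\in[1,4]$, the value $g_1(t,t')$ is at least $s(t-t')^2$ and at least $(J_-(t)-J_-(t'))^2$.

Let $w,w'$ be points of the block in this slab, and write $m,m'$ for their values of $m$. We conclude that
\begin{align}
g&\ge\big(J_-(m)-J_-(m')\big)^2,\label{eq:S1}\\
g&\ge8J_-(\min(m,m'))&&\text{if the quadrants differ},\label{eq:S2}\\
g&\ge s/4&&\text{if the quadrants differ and }\max(m,m')\ge\tfrac32.\label{eq:S3}
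\end{align}
For \eqref{eq:S3} we used that $(t-t')^2+8(t'-1)\ge\frac14$ when $t,t'\ge1$ and $\max(t,t')\ge\frac32$.

\subsection{Proof of Lemma \ref{lem:marg}}
We have $0\le J\le8$, $|J'|\le2$, $|J''|\le1$, $|\chi'|\le\min(\frac1{100},\frac1{50}\sqrt{1-\chi})$ and $|\chi''|\le\frac1{5000}$. With $\hat\zeta=(\zeta_1,\zeta_2)$,
\[
|\zeta^\top D^2F_n\zeta|\le\chi|\hat\zeta|^2+6|\chi'||\hat\zeta||\zeta_3|+8|\chi''|\zeta_3^2\le|\hat\zeta|^2+\tfrac1{100}\zeta_3^2 .
\]
Thus $F_n$ is admissible. Where $P_n=1$, either $\chi=0$ or $J''(a)=J''(b)=0$. There $\|D^2F_n\|\le\frac1{10}$ and $\det DX\ge\frac12$. On the remaining pieces $P_n\le s\le J_+'(a)J_-'(b)=\det DX$.

Now write $\cI=\int|\nabla\phi|^2\circ X\,dP_n$, and recall that $|\nabla h|\le2|\nabla\phi|\circ X$.

\paragraph{Reservoirs.}
Each of $\cA,\cB$ is a union of five boxes with sides between $1$ and $200$, connected through overlaps of volume at least $1$. So both satisfy the Sobolev--Poincar\'e inequality
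\begin{equation}\label{eq:sob}
\|h-h_U\|_{L^6(U)}\le C\|\nabla h\|_{L^2(U)},
\end{equation}
where $h_U$ is the mean over $U$. Hence $\int_\cA h^2+\int_\cB|h-h_\cB|^2\le C\cI$.

\paragraph{Bridge.}
Fix $a$ with $3<|a|<4$ and work in the $(b,z)$-plane. Let $\cA_a,\cB_a$ be the slices of the reservoirs, and let $\cI_a$ be the corresponding slice of the integral $\cI$. Consecutive cells lie on opposite sides of $b=0$. Let $h_j$ be the mean of $h$ over the rectangle $R_j=C_j\cap\{2\le|b|\le2+\rho\}$.

We use the scale invariance of the planar Poincar\'e and trace inequalities. In a rectangle of bounded aspect ratio, the mean of $h$ over a fixed fraction of the rectangle, or of one of its sides, is within $C\|\nabla h\|_{L^2}$ of the mean over the whole rectangle.

The cells $C_j,C_{j+1}$ share an interval of heights of length $\rho/2$. At such a height, $X$ maps their two necks onto a single segment of length $2s$. Cauchy--Schwarz gives
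\[
|h(a,2,z)-h(a,-2,z)|^2\le2s^2\int_{1<|b|<2}|\nabla\phi|^2\circ X\,db=\frac{2\rho}{\eta}\int_{1<|b|<2}\big(|\nabla\phi|^2\circ X\big)P_n\,db .
\]
Average over these heights. It follows that $|h_j-h_{j+1}|^2$ is at most $C_\eta$ times the contribution of $C_j\cup C_{j+1}$ to $\cI_a$.

For $0\le k\le n$, let $\bar h_k$ be the mean over the square
\[
T_k=\{2+r\le|b|\le2+2r,\ |z-3-kr|\le r/2\}
\]
on the side of the long cell $C_{kn}$. It lies in $\cA_a$ for even $k$ and in $\cB_a$ for odd $k$. Prolong the body of $C_{kn}$ to $|b|=2+2r$. The resulting strip is a chain of $2n$ translates of $R_{kn}$, and its outer half fills a fraction $3/(2n)$ of $T_k$. Hence $|h_{kn}-\bar h_k|^2$ is at most $Cn$ times the integral of $|\nabla h|^2$ over the strip and $T_k$. Summing along the cells, we obtain
\begin{equation}\label{eq:chain}
|h_j-\bar h_k|^2+|h_j-\bar h_{k+1}|^2\le C_\eta\,n\,\cI_{a,k}\qquad(kn\le j\le(k+1)n).
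\end{equation}
Here $\cI_{a,k}$ is the part of $\cI_a$ with $|z-3-kr|\le2r$, so $\sum_k\cI_{a,k}\le5\cI_a$.

Put $\mathcal L_a=\cI_a+\int_{\cA_a}h^2+\int_{\cB_a}|h-h_\cB|^2$. The squares $T_k$ are disjoint and lie in boundary layers of width $r$. The trace inequality therefore gives
\[
r\sum_{k\text{ even}}\bar h_k^2+r\sum_{k\text{ odd}}|\bar h_k-h_\cB|^2\le C\mathcal L_a .
\]
Together with \eqref{eq:chain} and $rn=1$, this yields
\[
h_\cB^2+r\sum_k\bar h_k^2+\rho\sum_jh_j^2\le C_\eta\mathcal L_a .
\]
By the Poincar\'e inequality on the rectangles and strips, the integral of $h^2$ over the slices of all bodies is also at most $C_\eta\mathcal L_a$. Now integrate over $a$, using $\int\mathcal L_a\,da\le C\cI$. This bounds $\int h^2$ by $C_\eta\cI$ on $\cB$ and on the part $|a|>3$ of the bodies.

In each quadrant a body is an L-shaped bar, bi-Lipschitz to a box with an absolute constant. The part $|a|>3$ is a fixed fraction of it. The Poincar\'e inequality on each bar extends the bound to the whole bodies.

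\paragraph{Remaining pieces.}
Let $L$ be a segment of bounded length along which $P_n$ is nonincreasing up to a factor $1/\eta$. Let $L'$ be an initial part carrying a fraction at least $1/C_\eta$ of its mass. For $t'\in L'$ and $t\in L\setminus L'$ we have $P_n(t)|h(t)-h(t')|^2\le C_\eta\int_L|\nabla h|^2P_n$. Therefore
\[
\int_Lh^2P_n\le C_\eta\int_{L'}h^2P_n+C_\eta\int_L|\nabla h|^2P_n .
\]
Apply this first with $|b|$ decreasing and then with $|a|$ decreasing. This carries the bound from the bodies to the necks, and from the docks to the adjacent parts of the spine. Next apply it vertically to reach the columns $\{\frac32\le|a|,|b|\le2,\ 0\le z\le1\}$, and then horizontally to reach the rest of each step. This covers the block. For $Y$, exchange the roles of $a$ and $b$. \qed

\subsection{Proof of Lemma \ref{lem:flow}}
We use Peyre's inequality \cite{Pey}: for nonnegative measures $\alpha,\alpha'$ of equal mass,
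\[
W_2(\alpha,\alpha')\le2\sup\Big\{\int h\,d(\alpha'-\alpha)\ \Big|\ \int|\nabla h|^2d\alpha\le1\Big\}.
\]
Suppose $U$ satisfies \eqref{eq:sob}, and $\sigma''\ge-\frac13$ is a function on $U$ with integral zero. An optimal coupling of $\frac13\mathbf 1_U+\sigma''$ and $\frac13\mathbf 1_U$ is a flow for $\sigma''$. By Lemma \ref{lem:gap} and H\"older's inequality,
\begin{equation}\label{eq:bulk}
\text{its load is }\tfrac13\mathbf 1_U+\sigma''\text{ and its cost is at most }C\|\sigma''\|_{L^{6/5}}^2 .
\end{equation}

\paragraph{Part (a).} We add four flows.

\emph{1. Clearing the thin pieces.} Pair the part of $\sigma$ on the steps, spine and necks with the uniform measure on $\cK^-$. Pair the part on the bodies with its image in the reservoirs under the increasing affine map $[2,4]\to[2+r,4]$, applied to $|a|$ and $|b|$. Each pair is ordered according to the sign of $\sigma$. The load is at most $C\epsilon P_n$, and the cost is at most $C\epsilon(s+\rho r^2)\le C\epsilon n^{-4}$.

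What remains is a density $\sigma'$ on $\cA\cup\cB$ with integral zero and $|\sigma'|\le C\epsilon$. Let $\Phi=\sigma'(\cA)$. We treat $\Phi\ge0$. If $\Phi<0$, reverse the pairs in the next two flows and exchange the shapes of the two boxes in the third.

\emph{2. Climbing the staircase.} Consider the helical tube
\[
(a-\sgn a,\ b-\sgn b)=\lambda\big(\cos(\tfrac\pi4+\tfrac\pi2t),\ \sin(\tfrac\pi4+\tfrac\pi2t)\big),\qquad z=\rho(t+\zeta),
\]
where $\frac12\le\lambda\le1$, $|\zeta|\le\frac18$ and $\frac18\le t\le N-\frac18$. Its part $|t-j|<\frac12$ lies in $S_j$. In these coordinates $P_n=\frac\pi2s\rho\lambda\,d\lambda\,d\zeta\,dt$, which is invariant under shifts of $t$.

Choose $\tau$ so that a $t$-interval of length $\tau$ has $P_n$-mass $2\Phi$. Then $\tau\le C\epsilon n^6\le\frac14$. Take the measure $\frac12P_n$ on the part $t\le N-\frac18-\tau$ of the tube, and pair each point with its shift by $\tau$. This is a flow for $\alpha_0-\alpha_N$. Here $\alpha_0$ and $\alpha_N$ are $\frac12P_n$ on the two end caps of the tube. They have mass $\Phi$ and lie in $S_0$ and $S_N$.

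On the steps $J_-(a)=s(a-\sgn a)$, and likewise for $b$. By \eqref{eq:sep} and \eqref{eq:g1up}, a pair within one quadrant has $g\le Cs\tau^2$. The other pairs form a fraction at most $C\tau$ and have $g\le Cs\tau$. The tube has mass at most $Cs$, so the cost is at most $Cs^2\tau^2\le C\epsilon^2n^4$.

\emph{3. Entering and leaving.} Let $\delta=2\sqrt\Phi\le Cn^{-7/2}$. Since $N\equiv1\pmod4$, the last step lies in $Q_1$. The docks contain the boxes
\begin{align*}
E_\cA&=\{(a,b)\in Q_0,\ 2\le|a|\le2+\sqrt\delta,\ 2\le|b|\le2+\delta,\ -\sqrt\delta\le z\le0\},\\
E_\cB&=\{(a,b)\in Q_1,\ 2\le|a|\le2+\delta,\ 2\le|b|\le2+\sqrt\delta,\ 1\le z\le1+\sqrt\delta\},
\end{align*}
each of volume $4\Phi$. By \eqref{eq:sep}, $g\le C(s+\delta)$ on $E_\cA\times S_0$ and on $S_N\times E_\cB$. Take any coupling of $\frac14\mathbf 1_{E_\cA}$ with $\alpha_0$, and any coupling of $\alpha_N$ with $\frac14\mathbf 1_{E_\cB}$. Their cost is at most $C\epsilon n^{-7/2}$.

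\emph{4. Inside the reservoirs.} The remainder $\sigma''=\sigma'-\frac14\mathbf 1_{E_\cA}+\frac14\mathbf 1_{E_\cB}$ has integral zero on each reservoir, and $\|\sigma''\|_{L^{6/5}}\le C\epsilon^{5/6}$. By \eqref{eq:bulk} it has a flow of cost at most $C\epsilon^{5/3}\le C\epsilon n^{-7/2}$.

The total load is at most $(\frac12+C\epsilon)P_n$ outside the reservoirs and $\frac7{12}+C\epsilon$ inside them. This proves (a).

\paragraph{Part (b).} Here implied constants depend on $n$ and $\eta$. Divide the block into its grid cubes. Call two cubes adjacent if they share a face, or if they touch the planes $a=\pm1$ (or $b=\pm1$) and are mirror images under $a\mapsto-a$ (or $b\mapsto-b$). This graph is connected. So transfers of mass $O(\epsilon)$ along a spanning tree make the integral of $\sigma$ vanish on every cube.

Realize each transfer on a layer of thickness $O(\epsilon)$ next to the face in question, pairing each point with its reflection. Use as density $\frac1{24}$ times the smallest positive value of $P_n$. By Lemma \ref{lem:gap} and \eqref{eq:g1sign}, these pairs have $g=O(\epsilon)$, so they cost $O(\epsilon^2)$. On each cube the remainder has $L^{6/5}$ norm $O(\epsilon^{5/6})$. Apply \eqref{eq:bulk}, multiplied by the value of $P_n$ on that cube. A cube has six faces, so the total load is at most $(\frac13+\frac14+O(\epsilon))P_n$. \qed

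\subsection{Proof of Lemma \ref{lem:test}}
By admissibility, $X_3=z-\partial_zF$ is strictly increasing in $z$, and it equals $z$ for $|z|\le7$. At the points of $\Sigma$ in this slab, $|X_1|,|Y_2|\ge2$ and $\sgn(X_1Y_2)=\sgn(ab)=e$. Since $e=-\sgn z$ for $|z|>5$, the first claim follows.

We always have $|\Xi|\le N+2$. So we may assume $g\le n^{-3}$, and then $|z-z'|<\frac14$ by Lemma \ref{lem:gap}. If $|z|>6$, then $\Xi=0$. Otherwise both points are in the slab $|z|\le7$, and $\Theta(X(w),Y(w'))=\sgn(ab')$. If they lie in the same quadrant, then $\Xi=f(w)-f(w')$. One of the following three cases occurs.

\emph{Case 1: $\max(m,m')\ge2+r$.} By \eqref{eq:S1}, both $m$ and $m'$ are at least $2+r/2$. So both points lie in reservoirs or long cells. There $f=0$ at even points and $f=N$ at odd points. By \eqref{eq:S2} the quadrants agree, and thus $\Xi=0$.

\emph{Case 2: $w\in C_j$ and $w'\in C_{j'}$.} Here $|\Xi|\le n|j-j'|+2$. If $|j-j'|\ge2$, then $|z-z'|\ge\rho|j-j'|/4$, and so $|\Xi|\le Cn^5g$. Suppose $|j-j'|\le1$. If one point is in a neck, $\mathsf r$ gives the bound. If the quadrants agree, then $j=j'$ by parity and $\Xi=0$. Otherwise \eqref{eq:S3} gives $n^5g\ge n/4$.

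\emph{Case 3: both points lie in the steps, the spine or the docks.} In each quadrant $f$ is a $4N$-Lipschitz function of $z$. It is within $\frac34$ of $N\min(1,\max(z,0))$. Hence $|\Xi|\le N|z-z'|+4$, which is at most $Cn^4g$ if $|z-z'|\ge\rho/4$. Suppose $|z-z'|<\rho/4$, so that $|\Xi|\le5$.

Assume first that the quadrants differ. If $\max(m,m')\ge\frac32$, we use \eqref{eq:S3}. Otherwise $w\in S_j$ and $w'\in S_{j'}$ with $j'=j\pm1$. The order of the quadrants gives $\sgn(ab')=j'-j$. Since $e(w)+e(w')=0$, we get $\Xi=0$.

Assume finally that the quadrants agree. If neither point is in the spine, then $f(w)=f(w')$. Otherwise
\[
|\Xi|\le4n^2|z-z'|\le2n^5(z-z')^2+2/n ,
\]
and the last term is covered by $\mathsf r$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We first take $d=3$ and the marginals \eqref{eq:munu}. Passing from the unit block to block $k$ multiplies masses by $\ell_k^3$ and gaps by $\ell_k^2$. The term $-z$ in $F$ only translates $X$ and $Y$.

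\paragraph{Step 1: bounded densities.}
At most two blocks overlap at almost every point, so $P\le4\det DX$ by Lemma \ref{lem:marg}. Near $P$-almost every point, $X$ is a local diffeomorphism. The fibres of the gradient of a convex function are convex. Hence $X$ is injective on a set of full $P$-measure, and $\mu\le4/Z$. The same holds for $Y$ and $\nu$.

\paragraph{Step 2: functional inequalities.}
Constants in this step may depend on $\eta$ and $Z$. Let $h=\phi\circ X$ have mean zero on $\cK_1^-$, and put $\cI=\int|\nabla\phi|^2\circ X\,dP$. Let $c_k^\pm$ be the mean of $h$ on $\cK_k^\pm$. Lemma \ref{lem:marg} gives
\[
\int|h-c_k^-|^2dP_{(k)}\le C\ell_k^2\cI,\qquad\text{and so}\qquad|c_k^+-c_k^-|\le C\sqrt{\cI/\ell_k}.
\]
Inequality \eqref{eq:sob} is scale invariant. On $\cK_k^+$ it gives $|c_{k+1}^--c_k^+|\le C\sqrt{\cI/\ell_{k+1}}$. The scales decay at least geometrically, so summing yields $|c_k^-|\le C\sqrt{\cI/\ell_k}$. Thus
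\begin{equation}\label{eq:local}
\int h^2dP_{(k)}\le C\ell_k^2\,\cI .
\end{equation}
Summing over $k$ proves the Poincar\'e inequality for $\mu$.

Now let $\ell_k=1/\log n_k$. Write $P/Z=\sum_i\theta_i\lambda_i$, where the $\lambda_i$ are the uniform probability measures on the grid cubes of all blocks. On block $k$ we have $\log(1/\theta_i)\le C\log n_k$. We use the chain rule for entropy, the logarithmic Sobolev inequality on cubes, and \eqref{eq:local}:
\[
\Ent_\mu(\phi^2)\le\sum_i\theta_i\Ent_{\lambda_i}(h^2)+\sum_i\theta_i\log\frac1{\theta_i}\int h^2d\lambda_i\le C\cI\Big(1+\sum_k\ell_k^2\log n_k\Big)\le C\cI .
\]
The normalization of $\phi$ is removed by Rothaus' inequality $\Ent_\mu((\phi+c)^2)\le\Ent_\mu(\phi^2)+2\int\phi^2d\mu$ \cite[Lemma 5.1.4]{BGL}. So $\mu$ satisfies a logarithmic Sobolev inequality. The proof for $\nu$ is the same.

\paragraph{Step 3: the penalized problem.}
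By Step 1, every plan with finite energy has the form $\gamma=(X\times Y)_\#\pi/Z$, where $\pi$ has mass $Z$ and $\pi^1,\pi^2\ll P$. Since $g\ge0$ vanishes on the diagonal, $\gamma_{OT}=(X,Y)_\#P/Z$. Let $P^x\propto e^{-\varphi/\Lambda}P$ and $P^y\propto e^{-\psi/\Lambda}P$ have mass $Z$. Then
\begin{equation}\label{eq:energy}
Z\,\mathcal E_\Lambda(\gamma)=\int g\,d\pi+\Lambda\KL(\pi^1\|P^x)+\Lambda\KL(\pi^2\|P^y)+\text{const}.
\end{equation}
From now on, constants in $O(\cdot)$ may depend on $n_1$ and $\kappa$, but not on the later $n_j$. The constant $C$ is again absolute. Let $\bar F$ be the mean of $F$ under $P/Z$. Since $\psi-\varphi=8F$,
\[
P^x,P^y=(1+O(\Lambda^{-1}))P,\qquad P^y-P^x=\vartheta P,\qquad\vartheta=8(\bar F-F)/\Lambda+O(\Lambda^{-2}).
\]
Let $z_\infty=\lim z_k$. We have $|\partial_zF+1|\le\frac12$, and $F=-z_\infty$ at height $z_\infty$. So on the support of $P$,
\[
\tfrac12(z_\infty-z)\le F+z_\infty\le\tfrac32(z_\infty-z).
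\]
The cube $\cK_1^-$ carries a fixed fraction of the mass. Hence $\beta:=\bar F+z_\infty$ lies between $\ell_1/C$ and $C\ell_1$.

Fix a large $k$, write $n=n_k$ and $\ell=\ell_k$, and choose
\[
\epsilon=\kappa n^{-7},\qquad\Lambda=\Lambda_k=8\beta/\epsilon .
\]
Then $\vartheta=O(\epsilon)$ everywhere, and $\epsilon/2\le\vartheta\le2\epsilon$ on the blocks $j\ge k$.

\paragraph{Step 4: a competitor.}
Let $\upsilon_j$ be the uniform probability measure on $\cK_j^-$. Let $t_j=\sum_{i\ge j}\int\vartheta\,dP_{(i)}$, so that $t_1=0$. Then
\[
P^x-P^y=\sum_j\sigma_j,\qquad\sigma_j=-\vartheta P_{(j)}+t_j\upsilon_j-t_{j+1}\upsilon_{j+1}.
\]
Each $\sigma_j$ has total mass zero. Since $\cK_{j+1}^-\subset\cK_j^+$, we have $|\sigma_j|\le O(\epsilon)P_{(j)}$ for $j<k$ and $|\sigma_j|\le C\epsilon P_{(j)}$ for $j\ge k$. We choose a flow for each $\sigma_j$, with load at most $\frac34P_{(j)}$.
\begin{itemize}
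\item For $j<k$ we use Lemma \ref{lem:flow}(b). We take $n_k$ so large, given the earlier blocks, that the lemma applies and its constants sum to at most $n_k$. The total cost is $O(n\epsilon^{5/3})=O(n^{-32/3})$.
\item For $j=k$ we use Lemma \ref{lem:flow}(a), which applies because $\kappa$ is small. The cost is at most $C\ell^5(\kappa^2n^{-10}+n^{-21/2})$.
\item For $j>k$ we take any coupling of the positive and negative parts of $\sigma_j$. By Lemma \ref{lem:gap} and \eqref{eq:scales}, the total cost is at most $C\epsilon\ell_{k+1}^5\le C\ell^5n^{-12}$.
\end{itemize}
Let $q$ be the sum of these flows. Since $q^1\le\frac34P\le P^x$, the measure $q+(\mathrm{id},\mathrm{id})_\#(P^x-q^1)$ couples $P^x$ with $P^y$.

Let $\pi$ correspond to the minimizer $\gamma_\Lambda$. We compare it with this coupling in \eqref{eq:energy}, and use $\ell\ge1/\log n$ and Pinsker's inequality. As $k\to\infty$,
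\begin{equation}\label{eq:near}
\int g\,d\pi\le(C\kappa^2+o(1))\,\ell^5n^{-10},\qquad\|\pi^1-P^x\|_{TV}+\|\pi^2-P^y\|_{TV}=O(n^{-17/2}).
\end{equation}

\paragraph{Step 5: the plan moves.}
Apply Lemma \ref{lem:test} to $F+z$ in the coordinates $w_{(k)}$, where all other blocks lie in $\{|z|\ge170\}$. We keep the names $e,f,\mathsf r,\Theta,\Xi$ for the rescaled and translated functions. Then
\[
Z\int\Theta\,d(\gamma_\Lambda-\gamma_{OT})=\frac12\int e\,d(\pi^1+\pi^2-2P)+\int f\,d(\pi^2-\pi^1)+\int\Xi\,d\pi .
\]
The first term is $O(n^{-7})$.

The function $f\in[0,n^2]$ vanishes on the blocks $j<k$ and equals $n^2$ on $\cK_k^+$, which has volume $512\ell^3$. Also $\vartheta\ge\epsilon/2$ on the blocks $j\ge k$. By \eqref{eq:near}, the second term is at least $\kappa\ell^3n^{-5}-O(n^{-13/2})$.

By Lemma \ref{lem:test} and \eqref{eq:near}, the third term has absolute value at most
\[
Cn^5\ell^{-2}\int g\,d\pi+C\int\mathsf r\,d(\pi^1+\pi^2)\le(C\kappa^2+C\eta+o(1))\,\ell^3n^{-5}.
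\]
Recall that $\eta=\kappa^2$ and that $C$ is absolute. So if $\kappa$ is small enough, then for all large $k$
\[
Z\int\Theta\,d(\gamma_\Lambda-\gamma_{OT})\ge\tfrac12\kappa\,\ell^3n^{-5}.
\]
We have $|\Theta|\le1$, and $\Theta$ is constant on the ball of radius $\ell/2$ about $\gamma_{OT}$-almost every point. Therefore every coupling of $\gamma_\Lambda$ and $\gamma_{OT}$ moves a mass of at least $\kappa\ell^3n^{-5}/(4Z)$ by a distance of at least $\ell/2$. Since $\Lambda_k$ is a constant multiple of $n_k^7$,
\[
W_p^p(\gamma_{\Lambda_k},\gamma_{OT})\ge c_p\,\ell_k^{3+p}\Lambda_k^{-5/7}.
\]
With $\ell_k=1/\log n_k$ this proves (a). For (b), take $\ell_k=\ell_{k-1}/n_{k-1}$. Then choose $n_k$ so large that $\omega(\Lambda_k)\le\ell_k^k$, which is possible because $\beta\ge\ell_1/C$.

\paragraph{Step 6: higher dimensions.}
For $d>3$, take the product of each marginal with the uniform measure on $[0,1]^{d-3}$. Both functional inequalities tensorize. Projecting a plan onto the first three coordinates of $x$ and $y$ does not increase the cost or the divergences. Equality holds for its product with the diagonal coupling. Thus the two minimizers project onto the three-dimensional ones, and projection does not increase $W_p$. \qed

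\section{Appendix: Marginals without a Density Bound}\label{app:norate}

We prove Proposition \ref{prop:norate} for $d=3$. Higher dimensions follow as in Step 6 above. On $[-1,1]^2\times[0,1]$, and for $s\in(0,1)$, let
\[
P=\tfrac14\big(1+\tfrac a2\cos\Lambda z\big)\big(1+\tfrac b2\sin\Lambda z\big),\qquad X=(a,sb,z),\qquad Y=(sa,b,z+1).
\]
Then $|X(w)-Y(w')|^2=g(w,w')+\varphi(w)+\psi(w')$, where now
\begin{gather*}
g=(z-z')^2+s(a-a')^2+s(b-b')^2,\\
\varphi=(1-s)(a^2-sb^2)-2z+1,\qquad\psi=(1-s)(b^2-sa^2)+2z .
\end{gather*}
Take probability measures $P_1\propto e^{\varphi/\Lambda}P$ and $P_2\propto e^{\psi/\Lambda}P$, and set $\mu=X_\#P_1$, $\nu=Y_\#P_2$. These are $1$-Lipschitz images of uniformly bounded perturbations of the uniform measure on a box. By the Holley--Stroock principle \cite[Proposition 5.1.6]{BGL}, they satisfy logarithmic Sobolev inequalities with an absolute constant.

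As in \eqref{eq:energy}, the energy equals $\int g\,d\pi+\Lambda\KL(\pi^1\|P)+\Lambda\KL(\pi^2\|P)$ plus a constant. Hence $\gamma_\Lambda=(X,Y)_\#P$, and
\[
\int x_1y_2\,d\gamma_\Lambda=\frac1{36}\int_0^1\cos(\Lambda z)\sin(\Lambda z)\,dz=O(1/\Lambda).
\]

The plan $\gamma_{OT}$ corresponds to the coupling $\pi_s$ of $P_1,P_2$ that minimizes $\int g$. The $z$-marginals of $P_1,P_2$ are proportional to $e^{-2z/\Lambda}$ and $e^{2z/\Lambda}$. The monotone map between them is $t(z)=z+2z(1-z)/\Lambda+O(\Lambda^{-2})$.

We fix $\Lambda$ and let $s\to0$, following \cite{CGS}. Compare $\pi_s$ with the coupling that sets $z'=t(z)$ and couples the conditional laws of $(a,b)$ optimally. That coupling minimizes $\int(z-z')^2$. So $\pi_s$ is within $O(s)$ of this minimum, and its value of $\int[(a-a')^2+(b-b')^2]$ is no larger. Every weak limit of $\pi_s$ therefore has $z'=t(z)$ and couples the limiting conditional laws optimally. These laws are products, so $a$ and $b'$ are independent given $z$. It follows that
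\[
\lim_{s\to0}\int x_1y_2\,d\gamma_{OT}=\frac1{36}\int_0^1\cos(\Lambda z)\sin(\Lambda t(z))\,dz+O(1/\Lambda)=\frac1{72}\int_0^1\sin\big(2z(1-z)\big)dz+O(1/\Lambda).
\]
The last integral is positive, and $x_1y_2$ is $2$-Lipschitz on $\{|x_1|,|y_2|\le1\}$. For large $\Lambda$ and then small $s$, this gives $W_1(\gamma_\Lambda,\gamma_{OT})\ge c$. \qed

\end{document}
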